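# THE SHARP CONVERGENCE EXPONENT OF THE PRIMAL CQ ALGORITHM FOR SPLIT FEASIBILITY PROBLEMS IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the CQ algorithm with the gradient step taken in the Banach space itself and with no shrinking projection. For a smooth 2-uniformly convex domain, a strictly convex 2-uniformly smooth range and a small constant step, the residual of a consistent problem is shown to be $O(n^{-1/(2+2\kappa)})$, where $\kappa\in[0,1]$ measures the asymmetry of the duality mapping. We compute $\kappa$ for $L_p$. In every infinite-dimensional $L_p$ with $1<p<\infty$, $p\ne2$, this exponent cannot be improved by steps bounded away from $0$ and $\infty$, or by nonnegative inertial parameters with supremum below $1$. It is attained for $p<2$ and approached by small steps for $p>2$. For steepest descent on smooth convex functions with a minimizer, the corresponding exponent is $1/(1+2\kappa)$, which equals $4/5$ in $L_{4/3}$ and $L_4$.

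**Keywords.** Split feasibility problem; Inertial algorithm; Duality mapping; Steepest descent; Rate of convergence.

## 1. INTRODUCTION

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [1] asks for a point

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$

In Hilbert spaces the standard method is the CQ algorithm of Byrne [2], which is the projected gradient method for

$$f(x)=\tfrac12 d(Ax,Q)^2. \tag{1.2}$$

For a consistent problem and a small step, its iterates are bounded and the residual $d(Ax_n,Q)$ is $O(n^{-1/2})$.

In Banach spaces the gradient $\nabla f(x)=A^*J_2(I-P_Q)Ax$ lies in $E_1^*$, and the gradient step can be written in two ways:

$$J_1^{-1}\big(J_1x-\gamma\nabla f(x)\big)\qquad\text{or}\qquad x-\gamma J_1^{-1}\nabla f(x).$$

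Here $J_i$ is the duality mapping of $E_i$. We call these the dual step and the primal step.

The dual step was used by Schöpfer, Schuster and Louis [3]. Ezeora and Ogbonna [4] combined it with inertia and shrinking projections to obtain strong convergence. In a 2-uniformly convex space, a small dual step decreases the Bregman distance to each solution by a multiple of the squared residual. Thus the best of the first $n$ residuals is still $O(n^{-1/2})$.

The primal step was used by Tang *et al.* [5]. Ezeora and Ogbonna noticed a gap in the proof that its iterates are bounded, and proposed a repair [4, Proposition 2.1]. Both statements assume that $k<1/\sqrt2$ in the inequality $\|x+y\|^2\le\|x\|^2+2\langle Jx,y\rangle+2k^2\|y\|^2$. Taking $x=0$ shows that this is impossible; see also Chidume [6]. It remains to find out how large the iterates can be, how fast the residual decays, and whether inertia helps.

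These questions reach beyond (1.1), because the primal step is steepest descent in a non-Euclidean norm. The usual $O(1/n)$ bound for the values of that method involves the largest distance from the initial sublevel set to the minimizers [7], which may be infinite. Bounds that avoid this quantity come from an argument of DeVore and Temlyakov [8], in which the growth of the iterates is compared with the decrease of the error. It gives the exponent $1/5$ for AdaBoost [9] and, for smooth convex functions on general Banach spaces, exponents tending to $1/3$ as the step tends to zero [10]. For matching pursuit in Hilbert space the sharp exponent was found by Klusowski and Siegel [11]. We know of no earlier determination of the exponent of steepest descent in $L_p$ for $1<p<\infty$, $p\neq2$.

In this paper, we consider the primal algorithm with an inertial term in the spirit of Polyak [12]. Given $x_{-1}=x_0\in C$, let

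$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\arg\min_{y\in C}\big\{\gamma_n\langle\nabla f(w_n),y\rangle+\tfrac12\|y-w_n\|^2\big\},\end{cases} \tag{1.3}$$

where

$$0<\inf\gamma_n\le\sup\gamma_n<\infty,\qquad 0\le\theta_n\le\bar\theta<1. \tag{1.4}$$

For $\theta_n=0$ this is the CQ algorithm if the spaces are Hilbert spaces, and it is the primal step of [5] if $C=E_1$.

We bound the residual and the iterates of the non-inertial method in terms of one geometric constant $\kappa(E_1)$. For $L_p$ this constant is $M_p^2$, where

$$M_p=\max_{t>0}\frac{t-t^{p-1}}{1+t^p}. \tag{1.5}$$

For every $p\ne2$ and all parameters satisfying (1.4), we then construct a consistent problem in $\ell_p$ on which

$$d(Ax_n,Q)\ge c\,n^{-1/(2+2M_p^2)}\qquad\text{and}\qquad\|x_n\|\ge c\,n^{M_p^2/(2+2M_p^2)},$$

with $c>0$. The upper bounds match these for $p<2$, and their exponents tend to these as the step tends to zero for $p>2$. In particular, for $p<2$ the primal step is polynomially slower than the dual step in the worst case.

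Section 2 introduces $\kappa$ and contains the lemmas. Section 3 proves the upper and lower bounds. Section 4 applies them to convex minimization.

## 2. PRELIMINARIES

All Banach spaces below are real, smooth, strictly convex and reflexive, so (1.3) is well defined. The duality mapping $J:E\to E^*$ is determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. Put

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$

We say that $E$ is *2-uniformly convex with constant* $\mu\in(0,1]$ if $\phi(x,y)\ge\mu\|x-y\|^2$ for all $x,y$. It is *2-uniformly smooth with constant* $\nu$ if $\phi(x,y)\le\nu\|x-y\|^2$ for all $x,y$. For $1<p\le2$, the space $L_p$ is 2-uniformly convex with $\mu=p-1$ (see [13, 14]).

Throughout, $1<p<\infty$, $q=p/(p-1)$ and $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. In $L_p$ we have $Jx=\|x\|^{2-p}\psi(x)$.

**Definition 2.1.** The *asymmetry constant* of $E$ is

$$\kappa(E)=\sup\{-\langle Jx,y\rangle\langle Jy,x\rangle:\ \|x\|\le1,\ \|y\|\le1\}\in[0,1].$$

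It vanishes in Hilbert spaces. It limits the growth of the norm in a descent step, as follows.

**Lemma 2.1.** *If $B:=-\langle Jv,x+v\rangle>0$, then $\|x+v\|\le\|x\|\,(1+\|v\|^2/B)^{\kappa(E)}$.*

*Proof.* For $0\le t\le1$ we have $-\langle Jv,x+tv\rangle=B+(1-t)\|v\|^2>0$. Hence $x+tv\neq0$ and

$$\frac{d}{dt}\log\|x+tv\|=\frac{\langle J(x+tv),v\rangle}{\|x+tv\|^2}\le\frac{\kappa(E)\|v\|^2}{B+(1-t)\|v\|^2}.$$

Integrate over $[0,1]$. □

The number $M_p$ is known from the study of the numerical index of $L_p$ [15].

**Lemma 2.2.** *If $\dim L_p\ge2$, then $\kappa(L_p)=M_p^2$.*

*Proof.* The quotient in (1.5) changes sign under $t\mapsto1/t$. Therefore $|\psi(u)v-\psi(v)u|\le M_p(|u|^p+|v|^p)$ for all real $u,v$. For unit vectors $x,y$, integration gives

$$-\langle Jx,y\rangle\langle Jy,x\rangle\le\tfrac14\big(\langle Jx,y\rangle-\langle Jy,x\rangle\big)^2\le M_p^2 .$$

Equality holds in $\ell_p^2$ for the normalizations of $(1,t)$ and $(t,-1)$, where $t$ is a maximizer in (1.5). □

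Directly from (1.5), $M_p=M_q$, $0<M_p<1$ for $p\ne2$, and $M_p\to1$ as $p\to1$. For $p=4$ the quotient is $u/(u^2+2)$ with $u=1/t-t$, so $M_4^2=1/8$.

**Lemma 2.3.** *Let $p\ne2$ and $M=M_p$. Let $a$ be a maximizer in (1.5), and put $b=1/a$ and $\alpha=1/(1+a^p)$. Then*

$$\alpha a-(1-\alpha)b=M,\quad \alpha a^{p-1}-(1-\alpha)b^{p-1}=-M,\quad \alpha a^p+(1-\alpha)b^p=1. \tag{2.1}$$

*In particular $a>M$. Moreover,*

$$(p-1)a<pM+1/M. \tag{2.2}$$

*Proof.* The identities follow by substitution. The function $t-t^{p-1}-M(1+t^p)$ and its derivative vanish at $a$, so

$$Ma^p=a-a^{p-1}-M,\qquad pMa^{p-1}=1-(p-1)a^{p-2}.$$

The second equation gives $a^{p-1}<1/M$. Multiplying it by $a$ and using the first gives $(p-1)a-pM=a^{p-1}$. □

A differentiable convex function $f:E\to\mathbb R$ is called *$L$-smooth* if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$. The following two facts are standard.

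**Lemma 2.4.** (1) *If $f$ is convex and $L$-smooth, then*
$$\|\nabla f(y)-\nabla f(x)\|^2\le L\langle\nabla f(y)-\nabla f(x),y-x\rangle.$$

(2) *If $E_2$ is 2-uniformly smooth with constant $\nu$, then the function (1.2) is convex and $\nu\|A\|^2$-smooth. If $Ax^*\in Q$, then $\langle\nabla f(x),x-x^*\rangle\ge2f(x)$.*

*Proof.* (1) The function $F(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ is nonnegative and $L$-smooth. Minimizing its quadratic upper bound at $y$ gives $F(y)\ge\|\nabla F(y)\|^2/(2L)$. Add the same inequality with $x$ and $y$ exchanged.

(2) Put $r=Ax-P_QAx$. Then

$$f(y)\le\tfrac12\|r+A(y-x)\|^2\le f(x)+\langle A^*J_2r,y-x\rangle+\tfrac\nu2\|A\|^2\|y-x\|^2 .$$

Since $f$ is convex, it is differentiable with gradient $A^*J_2r$. Finally, $\langle J_2r,P_QAx-Ax^*\rangle\ge0$, so $\langle J_2r,Ax-Ax^*\rangle\ge\|r\|^2$. □

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

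## 3. MAIN RESULTS

We begin with the upper bound. For a space $E$ and $0<h<2$, put

$$\kappa_h=\begin{cases}\kappa(E)&\text{if $E$ is 2-uniformly convex with a constant $\mu>h/2$,}\\ \kappa(E)/(1-h/2)&\text{otherwise.}\end{cases} \tag{3.1}$$

The parameter $s$ below equals $2$ for problem (1.1) and $1$ in Section 4.

**Proposition 3.1.** *Let $f$ be convex and $L$-smooth on $E$, and let $x^*$ minimize $f$ on a closed convex set $C$. Suppose that $s\in\{1,2\}$ and*

$$\langle\nabla f(x),x-x^*\rangle\ge s\big(f(x)-f(x^*)\big),\qquad x\in C.$$

*Let $\{x_n\}$ be given by (1.3) with $\theta_n=0$ and $\gamma_n=\gamma=h/L$, where $0<h<2$. Then, for $n\ge1$,*

$$f(x_n)-f(x^*)\le\frac K\gamma\|x_0-x^*\|^2\,n^{-s/(s+2\kappa_h)},\qquad\|x_n-x^*\|\le K\|x_0-x^*\|\,n^{\kappa_h/(s+2\kappa_h)} .$$

*The constant $K$ depends only on $h$ and, in the first case of (3.1), on $\mu$.*

*Proof.* We follow the scheme of [8], with Lemma 2.1 replacing the triangle inequality on short steps. If $x_0=x^*$, the sequence is constant. Otherwise, after translating and rescaling, we may assume that $x^*=0$, $f(0)=0$, $\|x_0\|=1$, $\gamma=1$ and $L=h$. Write $f_n=f(x_n)$, $g_n=\nabla f(x_n)$, $v_n=x_{n+1}-x_n$ and

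$$V_n=\|v_n\|^2,\qquad P_n=-\langle g_n,v_n\rangle,\qquad r_n=f_{n+1}-f_n+P_n,\qquad R_n=\max\{1,\|x_n\|\}.$$

Then $0\le r_n\le hV_n/2$. The proof has four steps.

**Step 1.** Basic inequalities.

The optimality condition in (1.3) is

$$\langle g_n+Jv_n,z-x_{n+1}\rangle\ge0,\qquad z\in C. \tag{3.2}$$

Taking $z=x_n$ and $z=0$, we obtain

$$V_n\le P_n,\qquad f_n-f_{n+1}\ge(1-h/2)P_n, \tag{3.3}$$

$$sf_n-P_n\le-\langle Jv_n,x_{n+1}\rangle\le\|v_n\|\|x_n\|-V_n. \tag{3.4}$$

For $n=0$, (3.4) gives $0\le f_1\le\|v_0\|-(1-h/2)V_0$. Thus $f_1$ and $R_1$ are $O(1)$. By (3.3), so are $f_n$, $P_n$ and $V_n$ for $n\ge1$.

**Step 2.** Show that, in the first case of (3.1),

$$(2-h/\mu)\,r_n\le V_n-V_{n+1}. \tag{3.5}$$

Use (3.2) at index $n$ with $z=x_{n+2}$, and at index $n+1$ with $z=x_{n+1}$. With $g=g_{n+1}-g_n$, this gives

$$\tfrac12(V_{n+1}-V_n)+\tfrac12\phi(v_{n+1},v_n)=V_{n+1}-\langle Jv_n,v_{n+1}\rangle\le-\langle g,v_n\rangle+\|g\|\|v_{n+1}-v_n\|.$$

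By 2-uniform convexity and Lemma 2.4 (1),

$$V_{n+1}-V_n\le-2\langle g,v_n\rangle+\|g\|^2/\mu\le-(2-h/\mu)\langle g,v_n\rangle .$$

Convexity gives $r_n\le\langle g,v_n\rangle$, and (3.5) follows.

**Step 3.** Show that $R_n\lesssim f_n^{-\chi}$, where $\chi=\kappa_h/s$, whenever $n\ge1$ and $f_n>0$.

Fix $c=c(h)>0$ with $cf_1^{1/3}\le1/2$. Call an index $m\in[1,n)$ *short* if $P_m\le cf_m^{4/3}$. For such $m$, Lemma 2.1, (3.3) and (3.4) give

$$\log\frac{R_{m+1}}{R_m}\le-\kappa(E)\log\Big(1-\frac{P_m}{sf_m}\Big)\le\frac{\kappa(E)}s\frac{P_m}{f_m}+cP_mf_m^{-2/3}.$$

For the other indices, $\log(R_{m+1}/R_m)\le\|v_m\|\le c^{-1/2}P_mf_m^{-2/3}$. By (3.3), $\sum P_mf_m^{-2/3}\lesssim\int_0^{f_1}t^{-2/3}dt\lesssim1$. Hence

$$\log R_n\le\frac{\kappa(E)}s\sum_{m\ \mathrm{short}}\frac{P_m}{f_m}+O(1).$$

Also $\sum_{m=1}^{n-1}(f_m-f_{m+1})/f_m\le\log(f_1/f_n)$. With (3.3), this proves the claim in the second case of (3.1).

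In the first case, write $P_m=f_m-f_{m+1}+r_m$. By (3.5), $\{V_m\}$ is nonincreasing. If $m$ is short and $V_m>0$, then $1/f_m\lesssim V_m^{-3/4}$. If $V_m=0$, then $r_m=0$. Therefore

$$\sum_{m\ \mathrm{short}}\frac{r_m}{f_m}\lesssim\sum_{m\ge1,\ V_m>0}(V_m-V_{m+1})V_m^{-3/4}\le4V_1^{1/4}\lesssim1,$$

and the claim follows again.

**Step 4.** Deduce the two bounds.

By (3.4), $f_n\le P_n+P_n^{1/2}R_n\lesssim P_n^{1/2}R_n$. Step 3 and (3.3) then give $f_n-f_{n+1}\gtrsim f_n^{2+2\chi}$. As long as $f_{n+1}>0$, convexity of $t^{-1-2\chi}$ yields $f_{n+1}^{-1-2\chi}-f_n^{-1-2\chi}\gtrsim1$. This proves the first bound.

Fix $n$ and put $\epsilon=n^{-1/(1+2\chi)}$. If $f_n>\epsilon$, the second bound follows from Step 3. Otherwise, let $m\ge1$ be the first index with $f_m\le\epsilon$. Either $m=1$, or $f_{m-1}>\epsilon$ and $R_m\le R_{m-1}+O(1)$. In both cases $R_m\lesssim\epsilon^{-\chi}$, and

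$$R_n\le R_m+\Big(n\sum_{i\ge m}V_i\Big)^{1/2}\lesssim\epsilon^{-\chi}+(n\epsilon)^{1/2}=2n^{\chi/(1+2\chi)}.\qquad\square$$

Taking $s=2$ and using Lemma 2.4 (2), we obtain our first theorem.

**Theorem 3.1.** *Let $E_2$ be 2-uniformly smooth with constant $\nu$, let $L>0$ satisfy $L\ge\nu\|A\|^2$, and let $x^*$ solve (1.1). Let $\{x_n\}$ be given by (1.2) and (1.3) with $\theta_n=0$ and $\gamma_n=h/L$, where $0<h<2$. Define $\kappa_h$ by (3.1) with $E=E_1$. Then, for $n\ge1$,*

$$d(Ax_n,Q)\le K\sqrt L\,\|x_0-x^*\|\,n^{-1/(2+2\kappa_h)},\qquad\|x_n-x^*\|\le K\|x_0-x^*\|\,n^{\kappa_h/(2+2\kappa_h)},$$

*where $K$ depends only on $h$ and, in the first case of (3.1), on $\mu$.*

We turn to the lower bound. As in Hundal's example [16] and in convex interpolation [17], we construct an orbit first and fit a problem to it afterwards. The position and the step are kept almost extremal in Lemma 2.2. To achieve this, each coordinate grows at rate $a$ for a time and then decays at rate $b$, and the coordinates switch one after another.

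Denote the inner product and norm of $\ell_2$ by $(\cdot,\cdot)$ and $|\cdot|$. Define $D:\ell_p\to\ell_2$ by $(Dx)(k)=x(k)/(2k)$, $k\ge1$. Then $\|D\|\le1$.

**Proposition 3.2.** *Let $p\ne2$, $M=M_p$ and $s\in\{1,2\}$, and assume (1.4). There are $x_n,w_n\in\ell_p$ and $\beta_n\in\ell_2$, with $x_{-1}=x_0$, such that, on putting*

$$\sigma_n=(\beta_n,Dw_n),\qquad c_n=\Big(\frac{\sigma_n}{1+|\beta_n|^2}\Big)^{s-1},\qquad z_n=Dw_n-c_n\beta_n,$$

*the following hold:*

(a) $w_n=x_n+\theta_n(x_n-x_{n-1})$ *and* $x_{n+1}=w_n-\gamma_nJ^{-1}(c_nD^*\beta_n)$;

(b) $|\beta_n|^2\le\sigma_n/2\le1/2$, $(\beta_n,z_n)\ge\sigma_n/2$ *and* $(\beta_n,Dx_n)\ge\sigma_n/2$;

(c) $(\beta_i,z_j)\le(\beta_j,z_j)$ *for all* $i,j\ge0$;

(d) $\sigma_n\asymp n^{-1/(s+2M^2)}$ *and* $\|x_n\|\asymp n^{M^2/(s+2M^2)}$ *for* $n\ge1$.

*Proof.* Let $a,b,\alpha$ be as in Lemma 2.3, and let $T$ be a large number. In Steps 1–4, implied constants depend only on $p$ and the bounds in (1.4). They do not depend on $T$ or on any index. Operations on sequences are coordinatewise.

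**Step 1.** Construct the orbit.

Put $t_k=(T^3+k-1)^{1/3}$. Define the positive unit vector $x_{-1}=x_0=w_0$ by $\sum_{l\ge k}w_0(l)^p=e^{T-t_k}$. Then

$$\varepsilon_k:=\frac{w_0(k)^p}{\sum_{l\ge k}w_0(l)^p}=1-e^{t_k-t_{k+1}}\asymp t_k^{-2}.$$

Put $\sigma_0=e^{-T/M}$.

Suppose that a positive vector $w_n$ and a number $\sigma_n>0$ are given. Let $R_n=\|w_n\|$, and regard $\pi_n=w_n^p/R_n^p$ as a probability measure on $\mathbb N$. Let $k_n$ be the least index with $\pi_n[1,k_n]\ge1-\alpha$. Set $\zeta_n(k)=-b$ for $k<k_n$ and $\zeta_n(k)=a$ for $k>k_n$. By (2.1), there is a unique value $\zeta_n(k_n)\in[-b,a)$ for which

$$\sum\pi_n\psi(\zeta_n)=-M. \tag{3.6}$$

Define

$$u_n=-\frac{\psi(\zeta_nw_n)}{MR_n^p},\qquad\hat u_n(k)=2k\,u_n(k),\qquad\beta_n=\sigma_n\hat u_n .$$

Then $D^*\hat u_n=u_n$ and $\langle u_n,w_n\rangle=1$, so $\sigma_n=(\beta_n,Dw_n)$. Define $c_n$ and $z_n$ as in the statement, and $x_{n+1}$ and $w_{n+1}$ by (a). The vector $w_{n+1}$ determines $\hat u_{n+1}$, and we set

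$$\sigma_{n+1}=\sigma_n\frac{(\hat u_n,z_n)}{(\hat u_{n+1},z_n)},\qquad\text{so that}\quad(\beta_{n+1}-\beta_n,z_n)=0. \tag{3.7}$$

Step 3 will show that $\hat u_n\in\ell_2$ and that positivity persists.

By the formula for $J$ in $\ell_p$,

$$x_{n+1}=w_n(1+\delta_n\zeta_n),\qquad\delta_n=\frac{\gamma_nc_n\sigma_n\|\zeta_nw_n\|^{p-2}}{MR_n^p}.$$

Put $d_n=1-x_{n-1}/x_n$ and $\rho_n=w_{n+1}/w_n$. Then $d_0=0$, $w_n=x_n(1+\theta_nd_n)$, and

$$d_{n+1}=1-\frac1{(1+\theta_nd_n)(1+\delta_n\zeta_n)},\qquad\rho_n=(1+\delta_n\zeta_n)(1+\theta_{n+1}d_{n+1}). \tag{3.8}$$

Finally, define scalars by $\eta_0=0$, $\tau_0=T$ and

$$\eta_{n+1}=\theta_n\eta_n+\delta_n,\qquad\lambda_n=\delta_n+\theta_{n+1}\eta_{n+1},\qquad\tau_{n+1}=\tau_n+\lambda_n .$$

**Step 2.** Establish order properties, valid as long as the factors in (3.8) are positive.

By induction, $d_m$ and $\rho_m$ are nondecreasing in $k$. Since $\pi_{m+1}$ is proportional to $\pi_m\rho_m^p$, Chebyshev's sum inequality and (3.6) give

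$$\sum\pi_{m+1}\psi(\zeta_m)\ge-M=\sum\pi_{m+1}\psi(\zeta_{m+1}).$$

The sequences $\zeta_m$ and $\zeta_{m+1}$ are pointwise comparable because of their shape. Hence $\zeta_{m+1}\le\zeta_m$ and $k_{m+1}\ge k_m$. It follows that $w_m/w_0$ is nondecreasing in $k$ and constant for $k>k_{m-1}$, where $k_{-1}=0$. Consequently,

$$\pi_m(k)\le\varepsilon_k\,\pi_m[k,\infty),\quad\text{with equality for }k>k_{m-1}.$$

As $\varepsilon_k\lesssim T^{-2}$, the definition of $k_m$ gives

$$\pi_m[1,k_m)\ge(1-\alpha)/2,\qquad\pi_m(k_m,\infty)\ge\alpha/2. \tag{3.9}$$

Let $k=k_m$, and let $m'$ be the first index with $k_{m'}=k$. Then $\pi_{m'}(k)\ge\alpha\varepsilon_k$. The ratio $\pi_i(k)/\pi_i[1,k)$ is nondecreasing in $i$, because each $\rho_i$ is nondecreasing. With (3.9), we obtain

$$\pi_m(k_m)\asymp\pi_m(k_m+1)\asymp t_{k_m+1}^{-2}. \tag{3.10}$$

**Step 3.** Show by induction that, for large $T$ and every $n$, the construction is well defined, $\sigma_{n+1}>0$, $\lambda_n\le1/T$, $\|d_{n+1}\|_\infty\le1/T$, and

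$$\max\Big\{\|\log\rho_n-\lambda_n\zeta_n\|_\infty,\ \Big|\log\frac{R_{n+1}}{R_n}-M\lambda_n\Big|,\ \Big|\log\frac{\sigma_{n+1}}{\sigma_n}+\frac{\lambda_n}M\Big|\Big\}\le\lambda_n\tau_n^{-3/2}. \tag{3.11}$$

Assume this for the indices below $n$, and let $m\le n$. Since $\sum_{i<n}\lambda_i\tau_i^{-3/2}\lesssim1$,

$$R_m\asymp e^{M(\tau_m-T)},\qquad\sigma_m\asymp e^{-\tau_m/M},\qquad w_m(k)\asymp e^{a(\tau_m-T)}w_0(k)\quad(k>k_m). \tag{3.12}$$

Together with (3.9), this gives $t_{k_m+1}=T+p(a-M)(\tau_m-T)+O(1)\asymp\tau_m$. So the two masses in (3.10) are of order $\tau_m^{-2}$, and (2.1) yields

$$\sum\pi_m\zeta_m=M+O(\tau_m^{-2}),\qquad\sum\pi_m|\zeta_m|^p=1+O(\tau_m^{-2}). \tag{3.13}$$

We have $\pi_m(k)\le\min\{1,e^{t_{k_m+1}-t_k}\}$ and $k\le t_k^3$. Grouping the indices by the integer part of $t_k$, we get $\sum_kk^2\pi_m(k)^{2/q}\lesssim\tau_m^{10}$. Since $|u_m(k)|\lesssim\pi_m(k)^{1/q}/R_m$,

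$$|\hat u_m|\lesssim\tau_m^5/R_m\lesssim T^5. \tag{3.14}$$

Thus $|\beta_m|\le1$, $c_m\le1$ and $c_m\asymp\sigma_m^{s-1}$. It follows that

$$\delta_m\asymp\omega_m:=e^{-s\tau_m/M-2M(\tau_m-T)}\le e^{-\tau_m}.$$

For $1\le m\le n$ we have $\omega_{m-1}/\omega_m=1+O(1/T)$. For large $T$, summing a geometric series therefore gives the following rule for nonnegative numbers $e_m$ and fixed $\theta'<1$, $r\in[1,2]$:

$$e_0=0,\quad e_{m+1}\le\theta'e_m+O(\omega_m^r)\ \ (m\le n)\quad\Longrightarrow\quad e_{m+1}\lesssim\omega_m^r\ \ (m\le n). \tag{3.15}$$

By (3.8), uniformly in $k$,

$$d_{m+1}=\theta_md_m+\delta_m\zeta_m+O(\|d_m\|_\infty^2+\delta_m^2). \tag{3.16}$$

Apply (3.15) with $\theta'=(1+\bar\theta)/2$ to $\eta_m$ and to $\|d_m\|_\infty$. We obtain $\eta_{m+1}+\|d_{m+1}\|_\infty\lesssim\omega_m$. Hence $\lambda_m\asymp\omega_m$ and $\|\rho_m-1\|_\infty\lesssim\lambda_m$. In particular, the two bounds by $1/T$ hold at index $n$, and $x_{n+1}$ and $w_{n+1}$ are positive.

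Next, (3.6) gives

$$\sum\pi_{m+1}\big(\psi(\zeta_m)-\psi(\zeta_{m+1})\big)=\sum(\pi_{m+1}-\pi_m)\psi(\zeta_m)\lesssim\lambda_m ,$$

and the terms on the left are nonnegative. By (3.10), $\psi(\zeta_m)$ changes by $O(\lambda_m\tau_m^2)$ at the coordinates $k_m$ and $k_m+1$. This change is small, so $\zeta_{m+1}(k_m+1)>-b$ and no other coordinate changes. Thus

$$\|\psi(\zeta_{m+1})-\psi(\zeta_m)\|_\infty\lesssim\lambda_m\tau_m^2\lesssim\omega_m^{1/2}. \tag{3.17}$$

Since $\psi^{-1}$ is Hölder continuous on bounded intervals, $\|\zeta_{m+1}-\zeta_m\|_\infty\lesssim\omega_m^{r-1}$ for some $r=r(p)\in(1,2]$. By (3.16), the rule (3.15) applies with this $r$ to $e_m=\|d_m-\eta_m\zeta_m\|_\infty$. Substituting the result in (3.8), we find, uniformly in $k$,

$$\rho_n=1+\lambda_n\zeta_n+O(\omega_n^r)=1+\lambda_n\zeta_n+O(\lambda_n\tau_n^{-2}).$$

By (3.13) and (3.17), it follows that

$$R_{n+1}^p/R_n^p=\sum\pi_n\rho_n^p=1+pM\lambda_n+O(\lambda_n\tau_n^{-2}),$$

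$$\langle u_{n+1}-u_n,w_n\rangle=\langle u_{n+1},w_n-w_{n+1}\rangle=\frac1M\sum\pi_{n+1}\psi(\zeta_{n+1})\Big(1-\frac1{\rho_n}\Big)=\frac{\lambda_n}M+O(\lambda_n\tau_n^{-2}).$$

Moreover, (3.17) gives $|u_{n+1}(k)-u_n(k)|\lesssim\lambda_n\tau_n^2\pi_n(k)^{1/q}/R_n$. As in (3.14),

$$|\hat u_{n+1}-\hat u_n|\lesssim T^7\lambda_n. \tag{3.18}$$

Since $T^{12}\sigma_n\lesssim\tau_n^{-2}$, we conclude that

$$(\hat u_n,z_n)=1+O(\tau_n^{-2}),\qquad(\hat u_{n+1}-\hat u_n,z_n)=\lambda_n/M+O(\lambda_n\tau_n^{-2}).$$

By (3.7), $\sigma_n/\sigma_{n+1}=1+\lambda_n/M+O(\lambda_n\tau_n^{-2})$. All three errors in (3.11) are therefore $O(\lambda_n\tau_n^{-2})$, with a constant independent of $n$ and $T$. As $\tau_n\ge T$, this closes the induction for large $T$.

Assertion (b) now follows from (3.12), (3.14), $x_n/w_n=1+O(1/T)$ and $\sum_k|u_n(k)|w_n(k)\lesssim1$.

**Step 4.** Prove (c).

For $i\ge j$ we have $R_j\le R_i$ and $\|u_i\|_q\lesssim1/R_i$, so

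$$(\beta_i,z_j)\le\sigma_i\|u_i\|_qR_j+|\beta_i||\beta_j|\lesssim\sigma_i .$$

By (b) and (3.12), there is a constant $B>0$, independent of $T$, such that (c) holds whenever $\tau_i\ge\tau_j+B$.

For the remaining pairs we use a sign-change argument of the kind familiar from total positivity [18]. Write $D^*\beta_n=-\psi(\zeta_n)y_n$, where $y_n=\sigma_nw_n^{p-1}/(MR_n^p)>0$. By (3.11) and **inequality (2.2)**, uniformly in $k$,

$$\log(y_n/y_{n+1})=\lambda_n\big(1/M+pM-(p-1)\zeta_n+O(T^{-3/2})\big)\asymp\lambda_n. \tag{3.19}$$

Consequently, $\Delta_i=D^*(\beta_{i+1}-\beta_i)$ is negative for $k<k_i$ and positive for $k>k_i$, and

$$|\Delta_i(k)|\gtrsim\lambda_iy_i(k)\qquad(k\ne k_i). \tag{3.20}$$

Put $G(i,j)=(\beta_{i+1}-\beta_i,z_j)$. Suppose that $\tau_i<\tau_j+B$, and let $\bar\rho=\rho_j(k_i)>0$. Then

$$G(i,j+1)-\bar\rho\,G(i,j)=\sum_k\Delta_i(k)w_j(k)\big(\rho_j(k)-\bar\rho\big)-\big(\beta_{i+1}-\beta_i,\ c_{j+1}\beta_{j+1}-\bar\rho c_j\beta_j\big). \tag{3.21}$$

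Every term of the sum is nonnegative, since $\rho_j$ is nondecreasing.

If $\zeta_j(k_i)\le0$, then $k_i\le k_j$, and we put $S=\{k:k>k_j\}$. Otherwise $k_i\ge k_j$, and we put $S=\{k:k<k_j\}$. In both cases $k_i\notin S$, $\pi_j(S)\gtrsim1$ by (3.9), and $|\rho_j(k)-\bar\rho|\gtrsim\lambda_j$ on $S$ by (3.11). Also $y_i\gtrsim y_j$ by (3.19), and $y_jw_j=\sigma_j\pi_j/M$. By (3.20), the sum in (3.21) is at least a constant multiple of $\lambda_i\lambda_j\sigma_j$.

On the other hand, (3.11), (3.14) and (3.18) give $|\beta_{n+1}-\beta_n|\lesssim T^7\sigma_n\lambda_n$ and $|c_{n+1}-c_n|\lesssim\lambda_n$ for all $n$. As $|\bar\rho-1|\lesssim\lambda_j$, the last term in (3.21) is

$$O(T^{14}\sigma_i\sigma_j\lambda_i\lambda_j)=O(T^{14}e^{-T})\,\lambda_i\lambda_j\sigma_j .$$

For large $T$, therefore, $G(i,j+1)\ge\bar\rho\,G(i,j)$.

By (3.7), $G(i,i)=0$. Hence $G(i,j)\ge0$ for $j\ge i$, and $G(i,j)\le0$ for $j\le i$ with $\tau_i<\tau_j+B$. Summation over the first index gives (c).

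**Step 5.** Prove (d).

Fix $T$, and now allow constants to depend on it. With $\Lambda=s/M+2M$, we have $\tau_{n+1}-\tau_n\asymp e^{-\Lambda\tau_n}$. Thus $e^{\Lambda\tau_{n+1}}-e^{\Lambda\tau_n}\asymp1$ and $e^{\Lambda\tau_n}\asymp n$. Since $\|x_n\|\asymp R_n$, assertion (d) follows from (3.12). □

**Theorem 3.2.** *Let $E_1$ be an infinite-dimensional $L_p$ space with $1<p<\infty$, $p\ne2$. Let $C=E_1$, and let $\{\gamma_n\}$ and $\{\theta_n\}$ satisfy (1.4). There exist a Hilbert space $E_2$, an operator $A:E_1\to E_2$ with $\|A\|\le1$, a closed convex cone $Q\subset E_2$ and a point $x_0$ such that $0$ solves (1.1), while the sequence given by (1.2) and (1.3) satisfies*

$$d(Ax_n,Q)\gtrsim n^{-1/(2+2M_p^2)},\qquad\|x_n\|\asymp n^{M_p^2/(2+2M_p^2)}\qquad(n\ge1).$$

*Proof.* First let $E_1=\ell_p$, and apply Proposition 3.2 with $s=2$. Put

$$E_2=\mathbb R\oplus\ell_2,\qquad Ax=0\oplus Dx,\qquad Q=\{t\oplus y:\ t+(\beta_i,y)\le0\text{ for all }i\}.$$

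We have $(\beta_n,z_n)=\sigma_n-c_n|\beta_n|^2=c_n$ and

$$Aw_n=\big((-c_n)\oplus z_n\big)+c_n(1\oplus\beta_n).$$

The first summand belongs to $Q$ by (c). The second belongs to the polar cone of $Q$ and is orthogonal to the first. Hence the first is $P_QAw_n$, and $\nabla f(w_n)=c_nD^*\beta_n$. By (a), the constructed sequence is the orbit of (1.3). By (b),

$$d(Ax_n,Q)\ge\frac{(\beta_n,Dx_n)}{(1+|\beta_n|^2)^{1/2}}\ge\frac{\sigma_n}4 ,$$

and (d) gives the assertion.

In a general infinite-dimensional $L_p$, choose disjointly supported unit vectors $e_k$. Put $Ux=\sum x(k)e_k$ and $Py=(\langle Je_k,y\rangle)_k$. Then $U:\ell_p\to L_p$ is an isometry, $\|P\|=1$ and $PU=I$. It follows that $J^{-1}P^*=UJ^{-1}$. So $\{Ux_n\}$ is the orbit for the operator $AP$. □

Combining the two theorems with Lemma 2.2 determines the exponent.

**Corollary 3.1.** *Let $E_1$ be an infinite-dimensional $L_p$ space with $1<p<\infty$, $p\ne2$. Consider all consistent problems (1.1) with $E_2$ a Hilbert space and $\|A\|\le1$. The supremum of the numbers $r$ for which some parameters satisfying (1.4) guarantee $d(Ax_n,Q)=O(n^{-r})$, for every such problem and every $x_0\in C$, is*

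$$\frac1{2+2M_p^2}.$$

*For $p<2$ it is attained by $\theta_n=0$ and every constant step $\gamma\in(0,2(p-1))$. For $p>2$ it is approached by $\theta_n=0$ as the constant step tends to zero.*

**Remark 3.1.** For $p>2$, the space $\ell_p$ is uniformly convex and 2-uniformly smooth, and it has Opial's property. These are the assumptions on $E_1$ in [5], apart from the bound on $k$. Theorem 3.2 shows that deleting that bound does not give a valid convergence theorem, however small the constant step.

**Remark 3.2.** Condition (1.4) excludes inertial parameters tending to $1$, and also the value $\theta_n=1$ used with the dual step in [4]. We make no claim about these. Nor do we determine the exponent for an individual fixed step when $p>2$.

## 4. THE APPLICATION

Let $f$ now be any convex $L$-smooth function with a minimizer on $C$. For $C=E$ and $\theta_n=0$, algorithm (1.3) is steepest descent in the norm of $E$:

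$$x_{n+1}=x_n-\gamma_nJ^{-1}\nabla f(x_n).$$

The case $s=1$ of the two propositions gives its rate with no assumption on the sublevel sets.

**Theorem 4.1.** (1) *Let $f$ be convex and $L$-smooth on $E$, and let $x^*$ minimize $f$ on a closed convex set $C$. If $\theta_n=0$ and $\gamma_n=h/L$ with $0<h<2$, then (1.3) satisfies*

$$f(x_n)-f(x^*)\le KL\|x_0-x^*\|^2\,n^{-1/(1+2\kappa_h)}\qquad(n\ge1),$$

*where $K$ depends only on $h$ and, in the first case of (3.1), on $\mu$.*

(2) *Let $E=C$ be an infinite-dimensional $L_p$ space with $1<p<\infty$, $p\ne2$, and assume (1.4). There exist a convex 1-smooth function $f$ with $\min f=f(0)=0$ and a point $x_0$ such that (1.3) satisfies*

$$f(x_n)\gtrsim n^{-1/(1+2M_p^2)},\qquad\|x_n\|\asymp n^{M_p^2/(1+2M_p^2)}\qquad(n\ge1).$$

*Thus, under (1.4), the optimal exponent in these spaces is $1/(1+2M_p^2)$. It is attained for $p<2$ when $h<2(p-1)$, and approached as $h\to0$ for $p>2$.*

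*Proof.* Part (1) is Proposition 3.1, whose hypothesis with $s=1$ holds by convexity.

For (2), as in Theorem 3.2, it suffices to treat $\ell_p$. Apply Proposition 3.2 with $s=1$, so that $c_n=1$. Let $W$ be the closed convex hull of $0$ and the vectors $\beta_i$, and put

$$f(x)=\max_{\beta\in W}\big\{(\beta,Dx)-\tfrac12|\beta|^2\big\}=\tfrac12|Dx|^2-\tfrac12d(Dx,W)^2 .$$

This function is convex and nonnegative, and $f(0)=0$. Its gradient $D^*P_WD$ is 1-Lipschitz, so it is 1-smooth.

By (b) and (c), $(\beta-\beta_n,Dw_n-\beta_n)\le0$ for all $\beta\in W$. Hence $P_WDw_n=\beta_n$ and $\nabla f(w_n)=D^*\beta_n$. By (a), the constructed sequence is the orbit of (1.3). Finally,

$$f(x_n)\ge(\beta_n,Dx_n)-\tfrac12|\beta_n|^2\ge\sigma_n/4,$$

and (d) applies. □

In $L_{4/3}$ and $L_4$ the optimal exponents are $4/5$ for convex minimization and $4/9$ for the split feasibility residual, against the Hilbert space rates $O(n^{-1})$ and $O(n^{-1/2})$. Since $M_p\to1$ as $p\to1$, the limiting exponent $1/3$ of [10] cannot be improved for (1.3), under (1.4), uniformly over Banach spaces.

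## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

[3] F. Schöpfer, T. Schuster, A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Probl. 24 (2008), 055008.

[4] J.N. Ezeora, R.C. Ogbonna, An inertial algorithm for approximating solutions of split feasibility problems in real Banach spaces, Appl. Set-Valued Anal. Optim. 3 (2021), 117-131.

[5] J. Tang, S.S. Chang, L. Wang, X. Wang, On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces, J. Inequal. Appl. 2015 (2015), 305.

[6] C.E. Chidume, Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces", J. Inequal. Appl. 2021 (2021), 47.

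[7] J.A. Kelner, Y.T. Lee, L. Orecchia, A. Sidford, An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations, Proc. 25th ACM-SIAM Symposium on Discrete Algorithms (2014), 217-226.

[8] R.A. DeVore, V.N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996), 173-187.

[9] I. Mukherjee, C. Rudin, R.E. Schapire, The rate of convergence of AdaBoost, J. Mach. Learn. Res. 14 (2013), 2315-2347.

[10] V.N. Temlyakov, Greedy expansions in convex optimization, Proc. Steklov Inst. Math. 284 (2014), 244-262.

[11] J.M. Klusowski, J.W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.

[12] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), 1-17.

[13] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127-1138.

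[14] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994), 463-482.

[15] M. Martín, J. Merí, M. Popov, On the numerical index of real $L_p(\mu)$-spaces, Israel J. Math. 184 (2011), 183-192.

[16] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[17] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017), 307-345.

[18] S. Karlin, Total Positivity, Vol. I, Stanford University Press, Stanford, 1968.
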